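\documentclass{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ga}{\Gamma}
\newcommand{\vp}{\varepsilon}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{A short proof of Pinelis's monotonicity theorem for the gamma family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_a$ be a gamma random variable with shape $a>0$ and scale $1$. Pinelis showed that, as a function of $a>\max(0,-c)$, the probability $\P(X_a-a>c)$ increases if $c\ge0$, decreases if $c\le-1/3$, and is not monotonic if $-1/3<c<0$. We give a short, self-contained proof. Up to a positive factor, the derivative in $a$ is the Laplace transform of an explicit function that does not depend on $a$, and an elementary bound on this function settles each of the three cases.
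\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

Given a real $a>0$, consider a random variable $X_a$ with the gamma density
\begin{equation*}
f_a(x):=\frac{x^{a-1}e^{-x}}{\Ga(a)},\qquad x>0.
\end{equation*}
Fix a real $c$ and put
\begin{equation*}
p(a):=\P(X_a-a>c)\qquad\text{for } a>\max(0,-c).
\end{equation*}
(For $0<a\le-c$ this probability equals $1$.) Our purpose is to give a simpler proof of the following result.

\begin{theorem}[Pinelis \cite{pinelis}]\label{th:1}
The following statements hold.
\begin{enumerate}[(I)]
\item If $c\ge0$, then $p$ is strictly increasing on $(0,\infty)$.
\item If $c\le-1/3$, then $p$ is strictly decreasing on $(-c,\infty)$.
\item If $-1/3<c<0$, then $p$ is not monotonic on $(-c,\infty)$.
\end{enumerate}
\end{theorem}

All three parts will be deduced from one identity.

\begin{proposition}\label{prop}
For any real $c$ and any $a>\max(0,-c)$, with $x:=a+c$,
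\begin{equation}\label{eq:p'}
p'(a)=xf_a(x)\int_0^\infty e^{-xs}\,\big(K(s)-1\big)\,ds,
\end{equation}
where
\begin{equation}\label{eq:K}
K(s):=\int_0^s\frac{e^{cy}}{s-y+1-e^{-y}}\,dy,\qquad s>0.
\end{equation}
\end{proposition}

For $c\ge0$ the integrand in \eqref{eq:K} exceeds $1/s$, and so $K>1$. For $c\le-1/3$ it is less than the derivative of an explicit function that runs from $0$ to $1$, and so $K<1$.

\begin{remark}\label{rem}
The role of the value $-1/3$ is visible in the expansion $K(s)=1+(3c+1)s/6+O(s^2)$ as $s\downarrow0$. For $-1/3<c<0$, a one-sided version of this expansion will show that $p'(a)>0$ as soon as $a+c\ge1/(6c+2)$. This adds an explicit threshold to part (III).
\end{remark}

Part (I) is originally due to Chojnacki \cite{chojnacki}. As observed in \cite{pinelis}, parts (I) and (II) and the central limit theorem place the median of $X_a$ strictly between $a-1/3$ and $a$, which is a result of Chen and Rubin \cite{chen-rubin}.

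The only earlier proof of the whole theorem known to us is the one in \cite{pinelis}. There, the two tails of $X_a$ are compared by means of the two real branches of Lambert's function and a symmetrized double integral. This reduces part (II) to a sharp inequality for the logarithmic mean, which is proved by three applications of a l'Hospital-type rule for monotonicity. Part (III) is obtained from a separate asymptotic analysis of $p(a+1)-p(a)$. None of these steps is needed below. In particular, part (II), with its sharp constant, follows from \eqref{eq:p'} and the two polynomial identities \eqref{eq:id1} and \eqref{eq:id2}.

Our starting point, formula \eqref{eq:dQ}, is known. It is the gamma case of the formula for the density of the first passage time of a subordinator; see \cite{meerschaert-scheffler}, \cite[Lemma~1]{doney-rivero} and, for the gamma process itself, \cite[formulas (37)--(38)]{colantoni-dovidio}. We include its short derivation, so that no result from these papers is assumed.

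\section{Proof of Theorem~\ref{th:1}}\label{proof}

\subsection{Proof of Proposition~\ref{prop} and of part (I) of Theorem~\ref{th:1}}\label{part I}

The function $Q(a,x):=\P(X_a>x)=\int_x^\infty f_a(v)\,dv$ is smooth on $(0,\infty)^2$. For $\vp\in(0,1)$, we may realize $X_{a+\vp}$ as the sum of $X_a$ and an independent copy of $X_\vp$. The pair $(X_a,X_{a+\vp})$ then has the density $f_a(u)f_\vp(v-u)$ on the set $0<u<v$, whence
\begin{align*}
\frac{Q(a+\vp,x)-Q(a,x)}{\vp}
&=\frac{\P(X_a\le x<X_{a+\vp})}{\vp}\\
&=\frac1{\Ga(a)\Ga(1+\vp)}\int_0^x\!\int_x^\infty\frac{u^{a-1}e^{-v}}{(v-u)^{1-\vp}}\,dv\,du.
\end{align*}
Let $\vp\downarrow0$. Monotone convergence applies where $v-u<1$, and elsewhere the integrand is dominated by $u^{a-1}e^{-v}$. Therefore
\begin{equation}\label{eq:dQ}
\frac{\partial Q}{\partial a}(a,x)=\frac1{\Ga(a)}\int_0^x\!\int_x^\infty\frac{u^{a-1}e^{-v}}{v-u}\,dv\,du.
\end{equation}

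Now take $x=a+c$ and substitute
\begin{equation*}
u=xe^{-y},\qquad v=x(1+s-y),\qquad 0<y<s<\infty.
\end{equation*}
Then $dv\,du=xu\,dy\,ds$,
\begin{equation*}
u^ae^{-v}=x^ae^{-x}e^{-xs}e^{cy},\qquad\text{and}\qquad v-u=x(s-y+1-e^{-y}),
\end{equation*}
so that \eqref{eq:dQ} becomes
\begin{equation*}
\frac{\partial Q}{\partial a}(a,x)=xf_a(x)\int_0^\infty e^{-xs}K(s)\,ds.
\end{equation*}
Also,
\begin{equation*}
\frac{\partial Q}{\partial x}(a,x)=-f_a(x)=-xf_a(x)\int_0^\infty e^{-xs}\,ds.
\end{equation*}
Since $p(a)=Q(a,a+c)$, adding the last two displays proves Proposition~\ref{prop}.

Suppose that $c\ge0$. For $0<y<s$ we have $e^{cy}\ge1$ and $0<s-y+1-e^{-y}<s$. Hence $K(s)>1$ for all $s>0$, and $p'>0$ by \eqref{eq:p'}. Part (I) is proved.

\subsection{Proof of part (II) of Theorem~\ref{th:1}}\label{part II}

Suppose that $c\le-1/3$, and fix $s>0$. Consider the following functions of $y\in[0,s]$:
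\begin{equation*}
q:=e^{-y/3},\qquad w:=3(1-q),\qquad t:=s-y.
\end{equation*}
They satisfy $e^{cy}\le q$, $dw/dy=q$ and $dt/dy=-1$. For $0<y<s$,
\begin{gather}
1-e^{-y}=1-q^3=qw+(1-q)^3>qw,\label{eq:id1}\\
(t+qw)(qt+w)=q(t+w)^2+tw(1-q)^2>q(t+w)^2.\label{eq:id2}
\end{gather}
Using first \eqref{eq:id1} and then \eqref{eq:id2}, we bound the integrand in \eqref{eq:K}:
\begin{equation*}
\frac{e^{cy}}{t+1-e^{-y}}<\frac{q}{t+qw}<\frac{qt+w}{(t+w)^2}=\frac{d}{dy}\,\frac{w}{t+w}.
\end{equation*}
The ratio $w/(t+w)$ equals $0$ at $y=0$ and $1$ at $y=s$. Hence $K(s)<1$, and $p'<0$ by \eqref{eq:p'}. Part (II) is proved.

\subsection{Proof of part (III) of Theorem~\ref{th:1}}\label{part III}

Suppose that $-1/3<c<0$. We have $0<1-p(a)\le(a+c)^a/\Ga(a+1)$ for $a>-c$. Thus $p<1$, while $p(a)\to1$ as $a\downarrow-c$, and so $p$ cannot be non-decreasing. It remains to find an $a$ with $p'(a)>0$.

Let $0<y<s$ and $h:=e^{-y}-1+y$. Then $h<s$ and, by Taylor's formula, $h>y^2/2-y^3/6$. Applying the inequality $e^z\ge1+z$ twice, we bound the integrand in \eqref{eq:K} from below:
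\begin{equation*}
\frac{e^{cy}}{s(1-h/s)}\ge\frac{e^{cy+h/s}}{s}>\frac1s\Big(1+cy+\frac{y^2}{2s}-\frac{y^3}{6s}\Big).
\end{equation*}
Integration in $y$ gives $K(s)-1>(3c+1)s/6-s^2/24$. So, by \eqref{eq:p'},
\begin{equation*}
p'(a)>f_a(x)\,\frac{(6c+2)x-1}{12x^2}\ge0
\qquad\text{whenever}\quad x=a+c\ge\frac1{6c+2}.
\end{equation*}
This establishes part (III), along with the threshold stated in Remark~\ref{rem}, and finishes the proof of Theorem~\ref{th:1}. \qed

\begin{thebibliography}{9}

\bibitem{chen-rubin}
J.~Chen and H.~Rubin,
Bounds for the difference between median and mean of gamma and Poisson distributions,
Statist. Probab. Lett. 4 (1986), 281--283.

\bibitem{chojnacki}
W.~Chojnacki,
Some monotonicity and limit results for the regularised incomplete gamma function,
Ann. Polon. Math. 94 (2008), 283--291.

\bibitem{colantoni-dovidio}
F.~Colantoni and M.~D'Ovidio,
On the inverse gamma subordinator,
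arXiv:2111.08290 (2021).

\bibitem{doney-rivero}
R.~A.~Doney and V.~Rivero,
Asymptotic behaviour of first passage time distributions for subordinators,
arXiv:1306.1503 (2013).

\bibitem{meerschaert-scheffler}
M.~M.~Meerschaert and H.-P.~Scheffler,
Triangular array limits for continuous time random walks,
Stochastic Process. Appl. 118 (2008), 1606--1633.

\bibitem{pinelis}
I.~Pinelis,
Monotonicity properties of the gamma family of distributions,
Statist. Probab. Lett. 171 (2021), 109027; arXiv:2012.13578.

\end{thebibliography}

\end{document}
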